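# How many initial values do descent algorithms need to find the least Pareto eigenvalue?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Zou and Lei proposed descent algorithms based on the Fischer–Burmeister function for the symmetric Pareto eigenvalue complementarity problem, and asked whether special initial values lead these algorithms to an extreme eigenvalue. We answer this question for initial values chosen independently of the matrix. In order $n\le3$, one of the coordinate vectors always leads to the least Pareto eigenvalue. In every order $n\ge4$, each finite set of initial values fails on an open set of matrices. For fixed $n\ge5$ and matrices of norm at most one, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-(n-4)/2})$ initial values, and $O(\varepsilon^{-(n-3)/2})$ suffice. For fixed $n\ge4$, the worst-case success probability of a uniformly random initial value has the exact order $\varepsilon^{(n-1)/2}$, which a single iteration already attains.

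*Keywords:* Pareto eigenvalue; descent algorithm; initial value; basin of attraction; lower bound

*MSC 2020:* 65F15, 65K10, 90C26, 90C33

## 1. Introduction

For a real symmetric matrix $A$ of order $n$, the symmetric Pareto Eigenvalue Complementarity Problem (EiCP) asks for a number $\lambda$ and a vector $x\neq0$ with

$$x\ge0,\qquad Ax-\lambda x\ge0,\qquad x^\top(Ax-\lambda x)=0. \tag{1.1}$$

They are called a Pareto eigenvalue and a Pareto eigenvector. The unit Pareto eigenvectors are the stationary points of the Rayleigh quotient $\lambda(x)=x^\top Ax/x^\top x$ on $S_+=\{x\ge0:\|x\|=1\}$, see [10], [13]. Hence the least Pareto eigenvalue is

$$\lambda_*=\lambda_*(A)=\min_{x\in S_+}\lambda(x).$$

This formulation underlies the steepest descent method of Queiroz, Júdice and Humes [10], the spectral projected gradient method [7] and the block active set method [3]. Zou and Lei [15] combined Fischer–Burmeister directions with an exact line search in their Algorithms NCPD, SBD and GSBD, and proved that accumulation points solve (1.1). Their theorems do not say which eigenvalue is found. In their concluding section they ask whether the least, the greatest or a specified eigenvalue can be obtained through the choice of initial values.

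For the ordinary eigenvalue problem, gradient descent from one random initial value suffices; see [14] for a recent analysis. On the orthant, a fixed initial value is asymptotically optimal for message passing in a spiked random model [8]. There are also localization sets for the Pareto spectrum [11] and structural results on local minimizers [13]. On the negative side, computing $\lambda_*$ is NP-hard, since its sign decides copositivity [9]. This gives no obstruction for fixed $n$, where there are at most $n2^{n-1}$ Pareto eigenvalues [10] and one might expect a few initial values on each face to be enough. We know of no earlier lower bound on the number of initial values in fixed order.

We show that this expectation is correct exactly for $n\le3$. Our results cover NCPD, GSBD applied to (1.1), SBD with parameter $0<\beta\le1$, and the projected gradient direction with the same line search. For $\|A\|\le1$, with constants depending on $n$, they are as follows.

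1. A minimizer $x^*$ attracts a ball whose radius is proportional to its smallest positive entry, without any nondegeneracy assumption. For $n\ge4$, the entire basin of $\lambda_*$ can lie in a ball with a radius of the same order.
2. For $n\ge4$, no finite set of initial values finds $\lambda_*$ for all matrices. To guarantee accuracy $\varepsilon$, such a set needs $\Omega(\log(1/\varepsilon))$ points if $n=4$ and $\Omega(\varepsilon^{-(n-4)/2})$ points if $n\ge5$. A set of $O(\varepsilon^{-(n-3)/2})$ points suffices.
3. For $n\ge4$, a uniformly random initial value achieves accuracy $\varepsilon$ with worst-case probability $\Theta(\varepsilon^{(n-1)/2})$.

Evaluating $\lambda$ on a grid of $O(\varepsilon^{-(n-1)/2})$ points already gives accuracy $\varepsilon$; compare [5]. Thus running descent to convergence from every point saves two of the $n-1$ dimensions of a grid search, and cannot save more than three.

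Section 2 puts the algorithms in a common framework and estimates their capture radius. Section 3 constructs matrices with a small basin. Section 4 counts initial values, and Section 5 lists what remains open.

## 2. The descent algorithms for the symmetric Pareto EiCP

All norms are Euclidean or spectral, and $\|A\|\le1$ throughout. The letters $c$, $C$ and the symbol $O(\cdot)$ refer to positive constants depending only on $n$. For $x\in S_+$ we have

$$\nabla\lambda(x)=2(A-\lambda(x)I)x,\qquad x^\top\nabla\lambda(x)=0,\qquad \|\nabla\lambda(x)\|\le2\|Ax\|.$$

Let $\phi(s,t)=s+t-\sqrt{s^2+t^2}$ be the Fischer–Burmeister function.

**Framework 1** (admissible runs). Given $x^0\in S_+$, repeat for $k=0,1,\dots$

*Step 1.* Choose $\omega_k\in[1,n]$ and put $g^k=\omega_k\nabla\lambda(x^k)$.

*Step 2.* Choose $d^k$ with $\phi(x_i^k,g_i^k)\le-d_i^k\le\min(x_i^k,g_i^k)$ for all $i$.

*Step 3.* Let $\mu_k$ minimize $\lambda(x^k+\mu d^k)$ over $\mu\in[0,1]$.

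*Step 4.* Put $x^{k+1}=(x^k+\mu_kd^k)/\|x^k+\mu_kd^k\|$.

For problem (1.1), GSBD is the choice $\omega_k=1$, $d^k=-\phi(x^k,g^k)$. The projected gradient direction is $d^k=-\min(x^k,g^k)$. NCPD and SBD keep their iterates on the unit simplex. Their directions are positively homogeneous in the pair (iterate, gradient), so rescaling the iterates to $S_+$ gives admissible runs with $\omega_k=(\sum_ix_i^k)^2$. Here NCPD uses $\phi$, while SBD with $0<\beta\le1$ uses either $\phi$ or $\min$ in each coordinate.

We write $\lambda_\infty=\lim_k\lambda(x^k)$. No stopping test is imposed, since stopping early can only increase the returned value.

Part (c) of the first lemma is a quantitative form of the convergence theorems in [15]. Part (b) is modelled on the distance estimates for logarithmic-quadratic proximal steps [1].

**Lemma 2.1.** *Consider one step of an admissible run, omit the index $k$, and put $D=-g^\top d$. Let $x^+$ be the next iterate.*

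(a) *For all $i$,*
$$\tfrac12|\min(x_i,g_i)|\le|d_i|\le2|\min(x_i,g_i)|\le2|g_i|.$$
*Moreover, $\|d\|^2\le2D$ and $\|x^+-x\|\le\|d\|$. For $\mu\in[0,1]$ we have $x+\mu d\ge0$ and $\|x+\mu d\|\ge1$.*

(b) *If $\bar x\in S_+$ and $g^\top\bar x\le0$, then $\|x^+-\bar x\|^2\le\|x-\bar x\|^2+2D$.*

(c) *We have $\lambda(x)-\lambda(x^+)\ge D/(32n^2)$. Every accumulation point of the run is a Pareto eigenvector.*

(d) *If $\|A\|<1/(16n)$, then $x^+=(x+d)/\|x+d\|$.*

*Proof.* Step 2 is equivalent to

$$\max(x_i-g_i,0)\le x_i+d_i\le\sqrt{x_i^2+g_i^2}-g_i. \tag{2.1}$$

If $g_i\ge0$, then $\frac12\min(x_i,g_i)\le\phi(x_i,g_i)\le-d_i\le\min(x_i,g_i)$. If $g_i<0$, then $|g_i|\le d_i\le2|g_i|$. In both cases $d_i^2\le-2g_id_i$. By (2.1), $x+d\ge0$ and $d\ge-g$. Hence $x^\top d\ge0$ and $\|x+\mu d\|\ge1$. Step 4 is therefore the projection onto the unit ball, and it does not increase the distance to any point of $S_+$. This proves (a).

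Adding $g_i$ to (2.1) and squaring gives

$$(x_i+d_i)^2+2g_i(x_i+d_i)\le x_i^2. \tag{2.2}$$

Together with $d_i\ge-g_i$, this yields, for every $s\ge0$,

$$(x_i+d_i-s)^2\le(x_i-s)^2-2g_i(x_i-s)-2g_id_i. \tag{2.3}$$

Take $s=\bar x_i$ and sum to get $\|x+d-\bar x\|^2\le\|x-\bar x\|^2+2D$. By convexity the same bound holds for $x+\mu d$, which proves (b).

The Hessian of $\lambda$ is $2\|x\|^{-2}(A-\lambda I-x\nabla\lambda^\top-\nabla\lambda\,x^\top)$. Its norm is at most $8\|A\|$ when $\|x\|\ge1$. Consequently,

$$\frac{\mathrm d}{\mathrm d\mu}\lambda(x+\mu d)\le-\frac Dn+16\|A\|\mu D\qquad(0\le\mu\le1).$$

This gives (d), and integration up to $\mu=1/(16n)$ gives the inequality in (c). It follows that $d^k\to0$, so $\min(x^k,g^k)\to0$, which completes (c). □

**Lemma 2.2.** *If $\bar x\in S_+$ is a Pareto eigenvector and $h=\|x-\bar x\|$, then*

$$\|x^+-\bar x\|\le19nh,\qquad \lambda(x^+)\le\lambda(\bar x)+900n^2h^2.$$

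*Proof.* We have $\|\nabla\lambda(x)-\nabla\lambda(\bar x)\|\le8h$ and $\min(\bar x,\omega\nabla\lambda(\bar x))=0$. Thus $\|\min(x,g)\|\le9nh$, and $x'=x+d$ satisfies $\|x'-\bar x\|\le19nh$. The first assertion follows.

Put $q(x)=x^\top(A-\lambda(\bar x)I)x$. Then

$$q(x')=\nabla\lambda(\bar x)^\top x'+q(x'-\bar x). \tag{2.4}$$

Only indices with $\bar x_i=0$ contribute to the first term. For these indices, (2.2) gives $\nabla_i\lambda(x)x_i'\le x_i^2/2$. Therefore

$$q(x')\le h^2/2+8h\cdot19nh+2(19nh)^2\le900n^2h^2.$$

It remains to use $\|x'\|\ge1$ and $\lambda(x^+)\le\lambda(x')$. □

Let $\rho(x)$ denote the smallest positive entry of $x$. The classical capture theorem [2] concerns an isolated stationary point and a radius depending on the objective. The next theorem allows nonisolated minimizers and gives an explicit radius.

**Theorem 2.1.** *Put $\kappa=1/(5000n^3)$. Let $\bar x\in S_+$ and $0<r\le\rho(\bar x)$. Suppose that*

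$$q(x):=x^\top(A-\lambda(\bar x)I)x\ge0\quad\text{whenever }x\ge0,\ \|x-\bar x\|\le r.$$

*Then every admissible run with $\|x^0-\bar x\|\le\kappa r$ stays within distance $r$ of $\bar x$ and has $\lambda_\infty=\lambda(\bar x)$.*

*In particular, if $x^*$ minimizes $\lambda$ on $S_+$ and $\|x^0-x^*\|\le\kappa\rho(x^*)$, then $\lambda_\infty=\lambda_*$.*

*Proof.* Write $M=A-\lambda(\bar x)I$. Let $x\in S_+$ and $\|x-\bar x\|\le r/3$. The vector $3x-2\bar x$ is nonnegative and lies within distance $r$ of $\bar x$. Hence

$$0\le q(3x-2\bar x)=9q(x)-12\bar x^\top Mx.$$

Since $\bar x^\top x\ge17/18$, we obtain

$$\bar x^\top\nabla\lambda(x)=2\big(\bar x^\top Mx-q(x)\,\bar x^\top x\big)\le-q(x)/3\le0. \tag{2.5}$$

Define $V_k=\|x^k-\bar x\|^2+64n^2q(x^k)$ and $r'=r/(19n)$. As a local minimizer, $\bar x$ is a Pareto eigenvector. Lemma 2.2 gives $\|x^1-\bar x\|\le r'$ and $V_1\le(241n^2\kappa r)^2\le r'^2$.

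Suppose that $\|x^k-\bar x\|\le r'$ and $V_k\le r'^2$. Then $V_{k+1}\le V_k$ by (2.5) and Lemma 2.1(b), (c). Also $\|x^{k+1}-\bar x\|\le r$ by Lemma 2.2. Thus $q(x^{k+1})\ge0$, and so $\|x^{k+1}-\bar x\|^2\le V_{k+1}\le r'^2$.

By induction, the run stays within distance $r'$ of $\bar x$. At an accumulation point we have $\nabla\lambda\ge0$, so (2.5) forces $q=0$ there. □

## 3. Matrices with a small basin

Let $n\ge4$. We shall place the minimizer near a prescribed point $p$ and put an arc of slightly worse local minimizers beside it. The difficulty is to make this arc intercept every run that approaches $p$, from whatever direction. We first construct a local model with this property.

Let $K=\mathbb R_+^3\times\mathbb R^{n-4}$, with dual cone $K^+=\mathbb R_+^3\times\{0\}$. Write its elements as $y=(u,v,w,z)$, where $z$ is absent if $n=4$. For $0<a\le1/(20n)$ and $\delta\ge0$, define

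$$f_\delta(y)=t^2+\sum_{j=1}^{n-4}j(z_j-t)^2+6a^2u^2+4au(2v-\delta),\qquad t=v+au-aw-\delta. \tag{3.1}$$

This is a quadratic form in $(y,\delta)$. The form $f_0$ is nonnegative on $K$, and its zeros in $K$ are the nonnegative multiples of $\xi=(0,a,1,0)$.

Cone-constrained eigenvalues describe the exponential solutions of dynamics with complementarity conditions; compare [12]. The next lemma says that the model has no decaying solution of this kind.

**Lemma 3.1.** *There are no $\theta>0$ and $y\in K\setminus\{0\}$ such that $\frac12\nabla f_0(y)-\theta y$ belongs to $K^+$ and is orthogonal to $y$.*

*Proof.* Suppose otherwise, and put $G=t+\sum_jj(t-z_j)$. The conditions read

$$aG+6a^2u+4av\ge\theta u,\qquad G+4au\ge\theta v,\qquad -aG\ge\theta w,\qquad j(z_j-t)=\theta z_j.$$

The three inequalities are equalities when $u$, $v$, $w$, respectively, are positive. The second and third imply

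$$-4au\le G\le0,\qquad \theta v\le4au. \tag{3.2}$$

If $u=0$, then $G=v=w=t=0$. The equations $(j-\theta)z_j=0$ allow at most one nonzero $z_j$, and $G=-\sum_jjz_j=0$ excludes it. Thus $y=0$, a contradiction.

If $u>0$, the first condition and (3.2) give

$$2a^2\le\theta\le6a^2+16a^2/\theta.$$

In particular, $\theta\le5a\le1/(4n)$. Solving for $z_j$ gives $G=\psi t$, where

$$\psi=1-\theta\sum_j\frac j{j-\theta}\in(0,1].$$

Hence $t\le0$, so $w\ge u>0$ and $|t|\le aw$. The third condition is now an equality, and $\theta w=a\psi|t|\le a^2w$. This contradicts $\theta\ge2a^2$. □

A *trajectory* of $f_\delta$ is a locally Lipschitz curve $Y:[0,\infty)\to K$ such that, for almost every time $\tau$,

$$(Y'+\nabla f_\delta(Y))^\top(\zeta-Y)\ge0\qquad\text{for all }\zeta\in K. \tag{3.3}$$

**Lemma 3.2.** *The number $a\in(0,1/(20n)]$ can be chosen, depending only on $n$, so that the following hold.*

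(a) *For every trajectory of $f_0$ with $Y(0)\ne0$, there are $T,s>0$ such that $\|Y(T)-s\xi\|<\kappa as/4$.*

(b) *For every trajectory of $f_1$ with $Y(0)=0$, there is $T>0$ such that $\|Y(T)-(0,1,0,0)\|<\kappa/8$.*

*Proof.* (a) This part holds for every $a$ in the stated range. By (3.3), the vector $E=Y'+\nabla f_0(Y)$ lies in $K^+$ and is supported on constrained coordinates where $Y$ vanishes. The derivative of such a coordinate is zero wherever it exists. Hence $E^\top Y=E^\top Y'=0$ almost everywhere. It follows that $(\|Y\|^2)'=-4f_0(Y)\ge-C\|Y\|^2$, so $Y$ never vanishes.

Put $\widehat Y=Y/\|Y\|$ and $\theta=f_0(\widehat Y)$. Differentiation gives

$$\widehat Y'+\nabla f_0(\widehat Y)-2\theta\widehat Y=E/\|Y\|\in K^+,\qquad \theta'=-\|\widehat Y'\|^2.$$

Since $\theta\ge0$, there is a sequence of times along which $\widehat Y'\to0$ and $\widehat Y$ tends to a unit vector $y\in K$. Then $\frac12\nabla f_0(y)-f_0(y)y$ lies in $K^+$ and is orthogonal to $y$. Lemma 3.1 gives $f_0(y)=0$, so $y=\xi/\|\xi\|$. Take $T$ late in this sequence and $s=\|Y(T)\|/\|\xi\|$.

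(b) For $a=0$, the function $f_1$ is independent of $u,w$ and strongly convex in $(v,z)$, with minimizer $(1,0)$. Its trajectory $Z$ from the origin is a convex gradient flow [4]. It keeps $u=w=0$ and converges to $(0,1,0,0)$. Fix $T$ with $\|Z(T)-(0,1,0,0)\|<\kappa/16$.

Let $Y$ be a trajectory from the origin for some $a>0$. Adding the inequalities (3.3) for $Y$ and $Z$ gives

$$\big(\|Y-Z\|^2\big)'\le C\|Y-Z\|^2+Ca^2,$$

with $C$ independent of $a$. By Gronwall's inequality, $\|Y(T)-Z(T)\|<\kappa/16$ when $a$ is small enough. □

We fix this $a$ and pass to matrices. Let

$$P=\{p\in S_+:\ p_1=p_2=p_3=0,\ \ p_i\ge1/(2\sqrt n)\text{ for }i\ge4\}.$$

For $p\in P$, complete $e_1,e_2,e_3,p$ to an orthonormal basis by vectors $b_1,\dots,b_{n-4}$, and set

$$\alpha(x)=p^\top x,\qquad y(x)=(x_1,x_2,x_3,b_1^\top x,\dots,b_{n-4}^\top x).$$

On $S_+$ we have $\alpha=(1-\|y\|^2)^{1/2}$ and $\|y\|\le\|x-p\|\le\sqrt2\|y\|$. For a large integer $L$ and $0<\delta\le L^{-2}$, define the symmetric matrix $A=A(p,\delta)$ by

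$$x^\top Ax=L^{-1}f_{\delta\alpha(x)}(y(x)). \tag{3.4}$$

**Example 3.1.** For $n=4$ we have $p=e_4$. With $\ell=(a,1,-a,-\delta)^\top$,

$$LA=\ell\ell^\top+\begin{pmatrix}6a^2&4a&0&-2a\delta\\4a&0&0&0\\0&0&0&0\\-2a\delta&0&0&0\end{pmatrix}.$$

For large $L$ we have $\|A\|<1/(16n)$, so Lemma 2.1(d) applies. We also have, for $x\in S_+$,

$$\|Ax\|\le CL^{-1}(\|x-p\|+\delta), \tag{3.5}$$

$$\lambda_*(A)\le-\frac{\delta^2}{8L},\qquad\qquad \lambda(x)<0\ \Longrightarrow\ \|x-p\|\le C\delta, \tag{3.6}$$

with $C$ independent of $L$. Estimate (3.5) follows by differentiating (3.4). For the first part of (3.6), take $\alpha=1$, $u=\delta/(2a)$, $v=w=0$ and $z_j=-\delta/2$. The corresponding vector is nonnegative, has squared norm at most $2$, and gives $f_\delta=-\delta^2/4$. For the second part, $\lambda(x)<0$ implies $v<\delta/2$ and $au<2\delta/3$. The squares in (3.1) then show that $t$, $z$ and $w$ are $O(\delta)$.

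The intercepting arc is

$$\Gamma=\{x\in S_+:\ u=0,\ z=0,\ v=\delta\alpha+aw\}.$$

It is a compact subset of $W=\{x\ge0:2v>\delta\alpha\}$. By (3.1), $x^\top Ax\ge0$ on $W$, and the zeros in $W\cap S_+$ are exactly the points of $\Gamma$.

The following lemma is a rescaled version of the usual passage from projection schemes to projected dynamical systems; compare [6].

**Lemma 3.3.** *Take a sequence $L\to\infty$. For each $L$, take a matrix (3.4), an admissible run for it, and a number $R>0$. Suppose that*

$$R\to0,\qquad \delta/R\to\bar\delta<\infty,\qquad y(x^0)/R\to Y_0.$$

*Interpolate the points $Y^k=y(x^k)/R$ linearly at the times $\tau_k=L^{-1}\sum_{l<k}\omega_l$. A subsequence of these curves converges, uniformly on bounded intervals, to a trajectory of $f_{\bar\delta}$ starting at $Y_0$.*

*Proof.* By (3.5) and Lemma 2.1(a), $\|Y^{k+1}-Y^k\|=O(L^{-1})(\|Y^k\|+\delta/R)$. The curves are therefore uniformly bounded and uniformly Lipschitz on each bounded interval, and a subsequence converges to a curve $Y$ in $K$.

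Fix a bounded interval; the error terms below are uniform on it. We have $\alpha(x^k)=1+O(R^2)$, $\lambda(x^k)=O(R^2/L)$ and $\|g^k\|+\|d^k\|=O(R/L)$. Differentiation of (3.4) gives

$$y(g^k)/R=(\omega_k/L)\big(\nabla f_{\bar\delta}(Y^k)+o(1)\big).$$

For $i\ge4$, the entries $x_i^k$ are bounded away from zero, so (2.1) gives $d_i^k=-g_i^k+O(R^2/L^2)$. Summing (2.2) shows that $\|x^k+d^k\|=1+O(R^2/L^2)$. Apply (2.3) to the first three coordinates. For each fixed $\zeta\in K$ we obtain

$$\|Y^{k+1}-\zeta\|^2\le\|Y^k-\zeta\|^2-2(\tau_{k+1}-\tau_k)\nabla f_{\bar\delta}(Y^k)^\top(Y^k-\zeta)+o(1/L).$$

The interval contains $O(L)$ steps. Summing and passing to the limit gives, for $\tau<\tau'$,

$$\|Y(\tau')-\zeta\|^2-\|Y(\tau)-\zeta\|^2\le-2\int_\tau^{\tau'}\nabla f_{\bar\delta}(Y)^\top(Y-\zeta).$$

This implies (3.3) wherever $Y$ is differentiable. □

**Lemma 3.4.** *For all sufficiently large $L$, all $p\in P$ and all $0<\delta\le L^{-2}$, every admissible run for $A(p,\delta)$ starting in*

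$$H=\{x\in S_+:\ \|x-p\|\le\delta/L\ \text{ or }\ L\delta/2\le\|x-p\|\le L\delta\}$$

*satisfies $\operatorname{dist}(x^k,\Gamma)\to0$.*

*Proof.* Suppose that there are counterexamples along a sequence $L\to\infty$. It suffices to find, for one of them, a point $\bar x\in\Gamma$ and a radius $r\le\rho(\bar x)$ with two properties: all nonnegative vectors within distance $r$ of $\bar x$ lie in $W$, and some iterate lies within distance $\kappa r$ of $\bar x$. Indeed, Theorem 2.1 then keeps the rest of the run in a compact subset of $W$ and gives $\lambda_\infty=0$. All accumulation points then lie in $\Gamma$, a contradiction.

After passing to a subsequence, one of two cases holds for all $L$.

*Case 1: $\|x^0-p\|\le\delta/L$.* Apply Lemma 3.3 with $R=\delta$, so that $\bar\delta=1$ and $Y_0=0$. Let $\bar x$ be the normalization of $p+\delta e_2$, and let $r=\delta/4$. By Lemma 3.2(b), some iterate is within distance $(\kappa/8+o(1))\delta\le\kappa r$ of $\bar x$. For large $L$ we have $r\le\rho(\bar x)$. On the ball of radius $r$ we have $v\ge(3/4-o(1))\delta>\delta\alpha/2$.

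*Case 2: $L\delta/2\le\|x^0-p\|\le L\delta$.* Apply Lemma 3.3 with $R=L\delta\le1/L$. Then $\bar\delta=0$, and along a subsequence $y(x^0)/R\to Y_0\ne0$. Take $s$ from Lemma 3.2(a). Let $\bar x$ be the normalization of

$$p+(\delta+aRs)e_2+Rse_3,$$

and let $r=aRs/2$. Some iterate is within distance $(\kappa as/4+o(1))R\le\kappa r$ of $\bar x$. Again $r\le\rho(\bar x)$ for large $L$. On the ball of radius $r$ we have $v\ge(as/2-o(1))R>\delta\alpha/2$. □

We can now prove the main result. It holds on an open set of matrices, so it does not depend on the presence of a continuum of Pareto eigenvectors.

**Theorem 3.1.** *For every $n\ge4$ there is $L=L(n)$ with the following property. For each $p\in P$ and $0<\delta\le L^{-2}$, the matrix $A(p,\delta)$ has an open neighbourhood $\mathcal U$ of symmetric matrices of norm less than $1/(16n)$ such that, for every $A'\in\mathcal U$ and every admissible run for $A'$,*

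$$\lambda_\infty\le\lambda_*(A')+\frac{\delta^2}{12L}\quad\Longrightarrow\quad\frac\delta L<\|x^0-p\|<L\delta. \tag{3.7}$$

*Proof.* Fix a large $L$, put $A=A(p,\delta)$, and let $\lambda_A$ be its Rayleigh quotient.

*Part 1.* We show that, for $A'$ close to $A$, a run that visits $H$ has $\lambda_A(x^k)\ge0$ for all large $k$.

Choose $\gamma>0$ such that all points of $S_+$ within distance $\gamma$ of $\Gamma$ lie in $W$. The length of a step is at most $2\|\min(x,g)\|$. This bound is continuous in $(x,\omega,A')$ and vanishes for $x\in\Gamma$, $A'=A$. Hence there is $\gamma'\in(0,\gamma/2)$ such that, for $A'$ close to $A$, steps from points within distance $\gamma'$ of $\Gamma$ are shorter than $\gamma/2$.

Let $\eta>0$ be a lower bound for $\lambda_A$ on the compact set $\{x\in S_+:\gamma'\le\operatorname{dist}(x,\Gamma)\le\gamma\}$. Require $\|A'-A\|<\eta/3$, and put

$$U=\{x\in S_+:\operatorname{dist}(x,\Gamma)<\gamma',\ \lambda_A(x)<\eta/3\}.$$

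After a run for $A'$ enters $U$, monotonicity of its Rayleigh quotient gives $\lambda_A(x^k)<\eta$. The run can neither enter the above compact set nor step across it. Thus it remains within distance $\gamma'$ of $\Gamma$, where $\lambda_A\ge0$.

For $A'$ close enough to $A$, every run starting in $H$ does enter $U$. Otherwise, take matrices tending to $A$ and runs for them that start in $H$ and avoid $U$. By Lemma 2.1(d), all these runs use unit steps. The conditions in Steps 1 and 2 are closed, so a diagonal subsequence converges to an admissible run for $A$. It starts in $H$ and avoids the relatively open neighbourhood $U$ of $\Gamma$, contrary to Lemma 3.4.

*Part 2.* Shrink the neighbourhood so that $\|A'-A\|<\delta^2/(100L)$. If a run satisfies the left side of (3.7), then (3.6) gives

$$\limsup_k\lambda_A(x^k)\le\Big(-\frac18+\frac1{12}+\frac2{100}\Big)\frac{\delta^2}L<0.$$

By Part 1, the run never visits $H$. By (3.6), it eventually comes within distance $C\delta<L\delta/2$ of $p$.

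Estimate (3.5) also holds for $A'$, with a larger constant. For large $L$, a step from a point $x$ with $\|x-p\|\ge L\delta$ therefore has length at most $\|x-p\|/2$. If $\|x^0-p\|\ge L\delta$, the first iterate within distance $L\delta$ of $p$ would thus belong to $H$. Hence $\|x^0-p\|<L\delta$. Finally, $x^0\notin H$ gives $\|x^0-p\|>\delta/L$. □

**Remark 3.1.** The radius in Theorem 2.1 has the correct order in $\rho(x^*)$. To see this, put $X=au$ and minimize $f_1$ over $z$ and $w$. What remains is

$$\max(1-v-X,0)^2+X(6X+8v-4).$$

This is nonnegative if $X=0$ or $v+X\ge1$, and it is an indefinite quadratic where $v+X<1$. Its minimum therefore has $v=0$, and then $X=3/7$ and $w=0$. At this point $\partial_vf_1$ and $\partial_wf_1$ are positive.

Let $\delta\to0$ with $L$ fixed, and let $x^*$ be a minimizer for $A(p,\delta)$. By (3.4) and (3.6), $y(x^*)/\delta$ tends to the minimizer of $f_1$. Complementarity gives $x_2^*=x_3^*=0$ for small $\delta$, so $\rho(x^*)\sim3\delta/(7a)$. By (3.7), every initial value leading to $\lambda_*$ lies within distance $C\rho(x^*)$ of $x^*$.

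## 4. The number of initial values

Fix any algorithm that generates admissible runs, such as NCPD.

**Definition 4.1.** A run is *$\varepsilon$-successful* if $\lambda_\infty\le\lambda_*+\varepsilon$. A set $\mathcal X\subset S_+$ is *$\varepsilon$-sufficient* if, for every symmetric $A$ with $\|A\|\le1$, the run from some point of $\mathcal X$ is $\varepsilon$-successful. The least cardinality of such a set is denoted by $N(n,\varepsilon)$.

We use a standard observation. If a minimizer $x^*$ is strictly positive, then $Ax^*=\lambda_*x^*$, and every solution of (1.1) satisfies

$$0\le(x^*)^\top(Ax-\lambda x)=(\lambda_*-\lambda)(x^*)^\top x.$$

Thus $\lambda_*$ is the only Pareto eigenvalue, and every run finds it. For upper bounds we need only consider minimizers with a zero entry.

**Theorem 4.1.** *If $n\le3$, the set $\{e_1,\dots,e_n\}$ is $0$-sufficient. If $n\ge4$, then for every finite $\mathcal X\subset S_+$ there is a nonempty open set of symmetric matrices of norm less than one on which all admissible runs from $\mathcal X$ have $\lambda_\infty>\lambda_*$.*

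*Proof.* For $n\le3$, the only case needing an argument is $n=3$ with a minimizer of the form $x^*=(\cos\vartheta^*,\sin\vartheta^*,0)$, where $0<\vartheta^*<\pi/2$. Since $(Ax^*)_3\ge0$, we may assume $A_{31}\ge0$, after interchanging the first two coordinates if necessary.

On the arc $x=(\cos\vartheta,\sin\vartheta,0)$, $0\le\vartheta\le\pi/2$, we have $\lambda(x)=\lambda_*+\gamma\sin^2(\vartheta-\vartheta^*)$ with $\gamma\ge0$. If $\gamma=0$, then $e_1$ is optimal, so let $\gamma>0$. For $0\le\vartheta\le\vartheta^*$ we have $(Ax)_3\ge0$, and hence $d_3=0$. A nonzero step increases $\vartheta$, and the exact search does not pass $\vartheta^*$. The run from $e_1$ therefore remains on this subarc, whose only Pareto eigenvector is $x^*$. Lemma 2.1(c) gives $\lambda_\infty=\lambda_*$.

For $n\ge4$, fix $p\in P$. If $\delta$ is small, the shell in (3.7) contains no point of $\mathcal X$, and Theorem 3.1 applies. □

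**Theorem 4.2.** *Let $n\ge4$. Put $m(\varepsilon)=\log(1/\varepsilon)$ if $n=4$, and $m(\varepsilon)=\varepsilon^{-(n-4)/2}$ if $n\ge5$. There are $c,C,\varepsilon_0>0$, depending only on $n$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(a) $c\,m(\varepsilon)\le N(n,\varepsilon)\le C\varepsilon^{-(n-3)/2}$.

(b) *For every probability distribution of $x^0$, there is a symmetric $A$ with $\|A\|\le1$ for which the run is $\varepsilon$-successful with probability at most $C/m(\varepsilon)$.*

(c) *If $x^0$ is uniform on $S_+$, or is the normalization of a uniform point of the unit simplex, then*

$$c\,\varepsilon^{(n-1)/2}\le\inf_{\|A\|\le1}\Pr(\lambda_\infty\le\lambda_*+\varepsilon)\le C\varepsilon^{(n-1)/2}.$$

*The lower estimate remains true with $\lambda(x^1)$ in place of $\lambda_\infty$.*

*Proof.* *Part 1: disjoint shells.* Put $\delta=\sqrt{12L\varepsilon}$. For $n\ge5$, the set $P$ contains an open piece of a sphere of dimension $n-4$. It therefore contains at least $c\delta^{-(n-4)}$ points at mutual distances greater than $2L\delta$. Their shells (3.7) are disjoint. For $n=4$, keep $p=e_4$ and use all parameters $(2L^2)^j\delta\le L^{-2}$ with $j\ge0$. These shells are disjoint as well.

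In both cases we have at least $c\,m(\varepsilon)$ matrices whose sets of $\varepsilon$-successful initial values lie in disjoint shells. This proves (b) and the lower bound in (a).

*Part 2: a sufficient set.* Put $h=\sqrt{\varepsilon/2}$. For each index set $J$ with $2\le|J|\le n-1$ and each $r\in\{h,2h,4h,\dots\}$ with $r\le1$, consider

$$\{x\in S_+:\ \operatorname{supp}x\subseteq J,\ \min_{i\in J}x_i\le2r\}.$$

This is a union of $|J|$ strips of width $O(r)$ in a face of dimension $|J|-1$. It contains a $\kappa r$-net with $O(r^{-(|J|-2)})$ points. Let $\mathcal X$ consist of all these nets and the coordinate vectors. Summation over $r$ and $J$ gives

$$|\mathcal X|=O\big(h^{-(n-3)}+\log(1/h)\big)=O(\varepsilon^{-(n-3)/2}).$$

Let $x^*$ be a minimizer with support $J$, where $2\le|J|\le n-1$. If $\rho(x^*)>2h$, choose $r$ with $r<\rho(x^*)\le2r$. Some point of $\mathcal X$ is within distance $\kappa\rho(x^*)$ of $x^*$, and Theorem 2.1 applies. If $\rho(x^*)\le2h$, some $x^0\in\mathcal X$ is supported in $J$ and lies within distance $h$ of $x^*$. The linear term in identity (2.4) then vanishes, so $\lambda(x^0)\le\lambda_*+2h^2=\lambda_*+\varepsilon$. This completes (a).

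*Part 3: uniform initial values.* For either distribution in (c), a ball of small radius $r$ centred in $S_+$ has probability between $cr^{n-1}$ and $Cr^{n-1}$. Theorem 3.1 gives the upper estimate. By Lemma 2.2, every $x^0$ within distance $\sqrt\varepsilon/(30n)$ of a minimizer satisfies $\lambda(x^1)\le\lambda_*+\varepsilon$. This gives the lower estimate. □

**Remark 4.1.** For the greatest Pareto eigenvalue, even a countable set of initial values fails as soon as $n\ge2$. Take $A=pp^\top$, where $p\in S_+$ is strictly positive and does not belong to the set. The greatest Pareto eigenvalue is $1$, and $\lambda(x)<1$ at every other point of $S_+$. No descent run from the set can reach it.

**Remark 4.2.** The lower bounds concern the algorithms as they stand, which may make a zero coordinate positive. Suppose instead that one runs the algorithm once on each of the $2^n-1$ principal submatrices, from arbitrary initial values. Every limit is at least $\lambda_*$. By the observation before Theorem 4.1, the run on the support of a minimizer gives $\lambda_*$. Thus for $n\ge4$, restricting the iteration to faces achieves what no fixed finite set of initial values can.

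## 5. Conclusions

For the descent algorithms of Framework 1, a fixed finite set of initial values can guarantee the least Pareto eigenvalue if and only if $n\le3$. For fixed $n\ge4$ and $\|A\|\le1$, we have determined the worst-case capture radius and the worst-case success probability of a uniform initial value up to constant factors.

Two questions remain. First, the bounds on $N(n,\varepsilon)$ differ by $1/2$ in the exponent, and we have not closed this gap. Second, our hard matrices have a small norm, of a size depending on $n$ but not on $\varepsilon$, so the exact search takes unit steps on them. The proofs do not cover variants that first rescale the matrix or allow unbounded steps, or rules that compute the initial value from $A$.
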